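# Ultrametric Query Algorithms: p-adic Symmetrization and a Local–Global Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study query algorithms with $p$-adic amplitudes. For every prime $p$ and every symmetric Boolean function, total or partial, we determine the bounded-error query complexity up to polylogarithmic factors. It is the number of times the function changes its value on the tree of residue classes modulo powers of $p$, counted within short intervals. The lower bound rests on a symmetrization theorem for ultrametric fields that tolerates errors. It also applies to polynomials modulo $p^e$, with bounds independent of $p$ and $e$.

Different primes turn out to give incomparable models, but a total symmetric function that is easy for two primes is easy for all primes. For active learning of finite classes we find the optimal success probability exactly. Finally, we give a learning task that needs one quantum query but $\Omega(\sqrt n)$ ultrametric queries for every prime.

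## 1. Introduction

In inductive inference a concept is a recursive function, and learning it means finding a program for it [14]. An active learner [2] chooses its own data: it names an argument $i$ and is told the value $f(i)$. Such a learner is called a *query inference machine* (abbr. QIM), and its cost is the worst-case number of queries. A QIM can also be asked for less than a program, for example for one bit of information about $f$.

Freivalds [11] proposed *ultrametric* algorithms. Their branches carry $p$-adic numbers, which interfere like quantum amplitudes and are measured by the $p$-adic norm. Freivalds and Zeugmann [13] presented classes for which an ultrametric QIM needs fewer queries than a nondeterministic one, and Freivalds [12] gave an advantage over quantum algorithms.

The motivation is Ostrowski's theorem [19]. Up to equivalence, the nontrivial absolute values on $\mathbb Q$ are the real one and one for each prime. So there are infinitely many candidate models of computation, and one wants to know what each can do and whether they differ. The paper [13] ends by asking for which problems ultrametric algorithms have a substantial advantage. A full answer requires lower bounds, and we know of no earlier method for proving them when the algorithms may err. We develop such a method and answer the question for all problems that depend on a count.

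**Definition 1.** A *counting problem* is a partial function $F\colon\{0,\dots,n\}\to\{0,1\}$, where $n\ge2$. An input is a vector $x=(f(0),\dots,f(n-1))\in\{0,1\}^n$ whose weight $|x|$ lies in the domain of $F$. We write $U_p(F)$ for the least number of queries with which a $p$-ultrametric QIM outputs $F(|x|)$ with probability at least $2/3$ on every input.

**Definition 2.** A *$p$-class* is a set $a+p^e\mathbb Z$ with $e\ge1$. Disjoint finite sets $A,B\subset\mathbb Z$ of equal size are *$p$-interlaced* if $|A\cap C|$ and $|B\cap C|$ differ by at most 1 for every $p$-class $C$.

**Definition 3.** An integer interval $[s,t]\subseteq[0,n]$ is *$r$-short* if $r(t-s)\le\min\{s,n-t\}$. The *$p$-alternation* $\operatorname{alt}_p(F)$ is the largest $r\ge0$ such that some $r$-short interval contains $p$-interlaced sets $A\subseteq F^{-1}(0)$ and $B\subseteq F^{-1}(1)$ of size $r$.

Our main result (Theorems 1 and 4) is that, for absolute constants $c,C>0$,

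$$c\,\frac{\operatorname{alt}_p(F)}{\log^2 n}\ \le\ U_p(F)\ \le\ C\,(\operatorname{alt}_p(F)+1)\log^3 n .$$

If the $p$-classes in Definition 2 are replaced by intervals, the definition says that $A$ and $B$ alternate on the real line. So this is a $p$-adic counterpart of the theorem of Minsky and Papert [18] that the threshold degree of a symmetric function equals its number of sign changes. Logarithms are to base 2 throughout.

## 2. p-adic Norms and Ultrametric Algorithms

An *ultrametric field* is a field of characteristic 0 with a multiplicative absolute value satisfying $\|a+b\|\le\max\{\|a\|,\|b\|\}$. Integers have norm at most 1 in such a field. The basic example is $\mathbb Q_p$ with $\|a\|_p=p^{-\operatorname{ord}_p a}$.

Functions $\phi_1,\dots,\phi_m$ on a finite set $Y$ are *orthonormal on $Y$* if
$$\max_{y\in Y}\Big\|\sum_i c_i\phi_i(y)\Big\|=\max_i\|c_i\|$$
for all coefficients $c_i$. Integer-valued functions that are linearly independent over every field are orthonormal: divide by a largest coefficient and pass to the residue field. The products of an orthonormal system on $Y$ with one on $Y'$ are orthonormal on $Y\times Y'$.

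All input classes in this paper are finite. A *polynomial of degree at most $d$* on such a class is a linear combination of products of at most $d$ indicators $[f(i)=a]$. On $\{0,1\}^n$ this is the usual notion. The vectors of weight $k$ form *layer* $k$.

**Definition 4.** A *$p$-ultrametric QIM with $d$ queries* is a finite rooted directed acyclic graph with the following properties.

1. Some inner nodes query a value $f(i)$, and every path contains at most $d$ of them.
2. Every edge has an amplitude in $\mathbb Q_p$. If the edge leaves a query node, its amplitude may depend on the answer. The amplitudes leaving a node add up to 1.
3. Every leaf carries a fixed result or the label "abort".

The *total amplitude* $Q_v(f)$ of a leaf $v$ is the sum, over all paths from the root to $v$, of the product of the amplitudes along the path. The measurement selects $v$ with probability $\|Q_v(f)\|_p/\sum_u\|Q_u(f)\|_p$. A QIM may first toss ordinary coins to choose among finitely many such graphs. If it does not, it is *coin-free*.

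**Comment.** The total amplitudes add up to 1, so the denominator is positive. The norms are not normalized in [13], where a learner must be *error-free*: all wrong leaves have amplitude 0 and some correct leaf does not. By Lemma 1 below, our lower bounds cover that convention too. We do not use the shared registers that appear in the constructions of [13].

Attaching a fresh copy of a graph below every leaf multiplies the total amplitudes, so the two results are independent. Hence a majority vote over $O(\log(1/\varepsilon))$ copies reduces the error in a counting problem to $\varepsilon$.

**Lemma 1.** *The total amplitudes of a QIM with $d$ queries have degree at most $d$. Conversely, let finitely many polynomials $Q_v$ over $\mathbb Q_p$ of degree at most $d$ be given, each with a result, and let $\eta>0$. Some coin-free QIM with $d$ queries behaves as follows on every $f$ at which the $Q_v$ do not all vanish. It aborts with probability less than $\eta$, and otherwise selects $v$ with probability proportional to $\|Q_v(f)\|_p$.*

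*Proof.* Each path contributes a function of at most $d$ answers, which proves the first statement.

For the converse, write $Q_v=\sum_{j=1}^J c_{vj}\mu_j$ with monomials $\mu_j$. The root has $J$ edges of amplitude $1/J$. Branch $j$ evaluates $\mu_j$ deterministically and goes to the abort leaf if the value is 0. Otherwise it sends amplitude 1 to the abort leaf and $\pm Jp^{-M}c_{vj}$ to two leaves $v^\pm$, for every $v$. The total amplitudes are $1$ and $\pm p^{-M}Q_v$. Now take $M$ large. ∎

Thus an algorithm can be specified by listing its leaf polynomials. For lower bounds we replace the sum of norms by a maximum.

**Definition 5.** A *sharp rule of degree $d$* consists of finitely many polynomials $Q_v$ over $\mathbb Q_p$ of degree at most $d$, each with a label and a real weight $\lambda_v>0$. For every input $f$, the maximum of $\lambda_v\|Q_v(f)\|_p$ must be positive and attained at exactly one index $v(f)$. The rule outputs the label of $v(f)$.

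**Lemma 2.** *For every QIM with $d$ queries there is a random sharp rule of degree $d$ with the same output distribution on every input.*

*Proof.* We use the standard exponential race. Toss the coins, and put $\lambda_v=1/\xi_v$ for independent exponential variables $\xi_v$ of rate 1. Then $\xi_v/\|Q_v(f)\|_p$ is exponential with rate $\|Q_v(f)\|_p$. It is the smallest of these variables with probability proportional to its rate. Ties have probability 0. ∎

## 3. Results

The closest earlier results concern *probabilistic polynomials*, that is, random polynomials that take the right value at each input with high probability. Srinivasan, Tripathi and Venkitesh [22] determined their degree, up to polylogarithmic factors, for all total symmetric functions over fields of fixed characteristic. Srinivasan [21] made the bounds tight in fixed positive characteristic. Modulo prime powers with unbounded exponent, there are bounds for parity by Green [15] and for agreement with majority by Bhrushundi, Harsha and Srinivasan [6].

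A probabilistic polynomial $P$ of degree $d$ over $\mathbb Q$ or $\mathbb F_p$ gives a $p$-ultrametric algorithm with $O(d)$ queries: lift it to $\mathbb Z$ if necessary and use powers of $P$ and $1-P$. The converse fails. The test $|x|=n/2$ takes one ultrametric query, with leaves $|x|-n/2$ and $p^M$, although its probabilistic degree is $\tilde\Omega(\sqrt n)$. So those results do not give our lower bounds. Averaging over a layer, as in [18], does not work either, because $p$-adic values can cancel and the size of a layer may be divisible by $p$.

We begin with two properties of interlaced sets.

**Lemma 3.** *Let $r>\operatorname{alt}_p(F)$ and let $I$ be $r$-short. There are $c\in\{0,1\}$, a number $m\le\operatorname{alt}_p(F)$, signs $\sigma_i$, and $p$-classes $C_i$ of modulus at most $pn$ such that*
$$F(k)=c+\sum_{i=1}^m\sigma_i\,[k\in C_i]\qquad\text{for all }k\in I\cap\operatorname{dom}F .$$

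*Proof.* Let $p^M$ be the least power of $p$ above $n$. Consider the tree whose nodes at depth $e\le M$ are the residue classes modulo $p^e$. Each $k\in I\cap\operatorname{dom}F$ has its own leaf, which we color $F(k)$.

Take edge-disjoint paths joining leaves of color 0 to leaves of color 1. Their endpoints are distinct. At most one path uses the edge above any given class, so the two sets of endpoints are $p$-interlaced. Since $I$ is $(\operatorname{alt}_p(F)+1)$-short, there cannot be $\operatorname{alt}_p(F)+1$ such paths.

By Menger's theorem, deleting at most $\operatorname{alt}_p(F)$ edges separates the two colors. Color each remaining component 1 if it contains a leaf of color 1, and 0 otherwise. Adding up the color changes from the root to the leaf of $k$ gives the formula. ∎

**Lemma 4.** *Let $A,B$ be $p$-interlaced sets of size $r\ge1$, and let $K$ be an ultrametric field extending $\mathbb Q_p$ and its norm. For $k\in A\cup B$ put $\omega(k)=\prod_{k'\in(A\cup B)\setminus\{k\}}\|k-k'\|^{1/2}$. Every $G\in K[X]$ of degree less than $r$ satisfies*
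$$\max_{a\in A}\frac{\|G(a)\|}{\omega(a)}=\max_{b\in B}\frac{\|G(b)\|}{\omega(b)} .$$

*Proof.* Let $L_a(X)=\prod_{a'\in A\setminus\{a\}}(X-a')/(a-a')$. By Lagrange interpolation and symmetry, it suffices to show $\|L_a(b)\|\le\omega(b)/\omega(a)$ for $a\in A$ and $b\in B$. With $k$ ranging over $A\cup B$, this reads
$$2\operatorname{ord}_pL_a(b)+\sum_{k\ne a}\operatorname{ord}_p(a-k)-\sum_{k\ne b}\operatorname{ord}_p(b-k)\ \ge\ 0 .$$

The order of an integer counts the exponents $e\ge1$ for which $p^e$ divides it. Fix $e$. Let $\alpha,\beta$ count the elements of $A,B$ congruent to $a$ modulo $p^e$, and let $\alpha',\beta'$ count those congruent to $b$. Put $\tau=[a\equiv b\bmod p^e]$. The contribution of $e$ is
$$2(\alpha'-\tau)-2(\alpha-1)+(\alpha+\beta-1)-(\alpha'+\beta'-1)=(\alpha'-\beta')-(\alpha-\beta)+2-2\tau .$$
This is 0 if $\tau=1$. It is nonnegative by interlacing if $\tau=0$. ∎

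For the upper bound we must place $|x|$ in a short interval. We use two known constructions of probabilistic polynomials with integer coefficients and error $\varepsilon$. The OR of $n$ bits has one of degree $O(\log n\,\log(1/\varepsilon))$ [4, 24]. Every symmetric function of $M$ bits has one of degree $O(\sqrt{M\log(1/\varepsilon)})$ [1].

**Lemma 5.** *Let $1\le r\le n$ and $0<\varepsilon<1/2$. There is a random family of integer polynomials $J_I$ of degree $O(r\log^2n\,\log(n/\varepsilon))$, indexed by the $r$-short intervals, such that $\sum_IJ_I=1$ and the following holds. For every $x$, with probability at least $1-\varepsilon$, we have $J_I(x)=0$ for all $I$ not containing $|x|$. The family can be taken uniformly distributed on a finite list.*

*Proof.* For $1\le s\le n$ we want a polynomial $T_s$ that equals 1 if $|x|\ge s$ and 0 if $|x|\le sr/(r+1)$. Choose each position independently with probability $1/(2s)$, and put $\alpha=(1-1/(2s))^s\in[1/2,e^{-1/2}]$. The OR of the chosen bits is 0 with probability at most $\alpha$ in the first case. In the second case this probability is at least
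$$\alpha^{r/(r+1)}\ge\alpha+\frac1{4(r+1)} .$$
So a threshold of $O(r^2)$ independent such ORs distinguishes the cases with error $1/10$. The two constructions above turn it into a polynomial of degree $O(r\log^2n)$ with error $3/10$.

Now apply the multilinear majority polynomial to $O(\log(n/\varepsilon))$ independent copies, as in [16]. If more than half of its arguments equal the same bit, its value is that bit, whatever the other arguments are. This gives $T_s$ with error $\varepsilon/(4n)$.

Put $T_0=1$ and $T_{n+1}=0$, and let $\bar x$ be the complement of $x$. The products
$$\big(T_s(x)-T_{s+1}(x)\big)\big(T_{s'}(\bar x)-T_{s'+1}(\bar x)\big),\qquad 0\le s,s'\le n,$$
add up to 1. Suppose that all $T_s$ are correct at $x$ and $\bar x$. Then a product is nonzero only if $k=|x|$ satisfies
$$\frac{sr}{r+1}\le k\le s\qquad\text{and}\qquad\frac{s'r}{r+1}\le n-k\le s' .$$
If there are such integers $k$, they form an $r$-short interval $I$, and we add the product to $J_I$. Otherwise we add it to an arbitrary $J_I$. The error is at most $\varepsilon/2$, which leaves room to round the probabilities to rational numbers. ∎

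**Theorem 1.** *Let $r=\operatorname{alt}_p(F)+1$. Then $U_p(F)=O(r\log^3n)$. A coin-free QIM solves $F$ with $O(r^2\log^2n\,\log(pn))$ queries.*

*Proof.* Let $\nu(X,Y)=X^2+\alpha XY+\beta Y^2$ be an integer form that is irreducible modulo $p$. Then $\operatorname{ord}_p\nu(X,Y)=2\min\{\operatorname{ord}_pX,\operatorname{ord}_pY\}$. For $C=a+p^e\mathbb Z$ this gives
$$\operatorname{ord}_p\nu(k-a,p^e)-\operatorname{ord}_p\nu(k-a,p^{e-1})=2\,[k\in C].$$

Fix an $r$-short interval $I$ and apply Lemma 3. Distribute the two forms belonging to each $C_i$ between two products $H_0,H_1$, according to $\sigma_i$. Multiply $H_{1-c}$ by $p$. Then
$$\operatorname{ord}_pH_0(k)-\operatorname{ord}_pH_1(k)=2F(k)-1\qquad(k\in I\cap\operatorname{dom}F).$$
The integer polynomials $G_{I,b}=H_b^2$ have degree at most $4r$, and for these $k$ they satisfy
$$\|G_{I,F(k)}(k)\|_p\ge4\,\|G_{I,1-F(k)}(k)\|_p,\qquad\|G_{I,F(k)}(k)\|_p\ge(pn)^{-4r}.$$

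Use leaves $(I,b)$ with polynomial $J_I(x)\,G_{I,b}(|x|)$ and result $b$. Suppose that the event of Lemma 5 occurs. Only intervals containing $|x|$ contribute, and one of them has $\|J_I(x)\|_p=1$. So the correct leaves carry at least $4/5$ of a positive total norm. With $\varepsilon=1/10$ and small $\eta$ in Lemma 1, the success probability exceeds $2/3$.

For the coin-free QIM take $\varepsilon=(pn)^{-4r}/(10(n+1)^2)$, and include the leaves of every family on the list. A successful family contributes correct norm at least $(pn)^{-4r}$. An unsuccessful one contributes wrong norm at most $(n+1)^2$, because all values are integers. Hence the total wrong norm is at most $\frac14+\frac19<\frac12$ times the total correct norm. ∎

Next we turn to the lower bound. A set $S\subseteq\{1,\dots,L\}$ is a *ballot set* if $|S\cap\{1,\dots,i\}|\le i/2$ for all $i$. By the ballot theorem, there are $\binom Li-\binom L{i-1}$ ballot sets of size $i\le L/2$. We write $y^S=\prod_{i\in S}y_i$.

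**Lemma 6** (cf. [3, 17]). *The monomials $y^S$, where $S$ is a ballot set with $|S|\le\min\{k,L-k\}$, are linearly independent on layer $k$ of $\{0,1\}^L$ over every field.*

*Proof.* We use induction on $L$. Subsets of ballot sets are ballot sets, so the substitution $y_i\mapsto1-y_i$ preserves the span of these monomials. We may therefore assume $k\le L/2$. The case $k=0$ is trivial.

Let a linear combination $g_0+y_Lg_1$ vanish on layer $k$. Then $g_0$ vanishes on layer $k$ of $\{0,1\}^{L-1}$. Its sets have size at most $\min\{k,\lfloor(L-1)/2\rfloor\}\le\min\{k,L-1-k\}$, so $g_0=0$. Then $g_1$ vanishes on layer $k-1$, so $g_1=0$. ∎

Minsky and Papert showed that the average of a polynomial over layer $k$ is a polynomial in $k$. The next theorem says that, after reweighting the inputs, the *maximum norm* over layer $k$ is a maximum of norms of polynomials in $k$. The weights can be made to avoid a given set of errors. Put
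$$\varepsilon_n=\exp(-1700\log^2n).$$

**Theorem 2 (Symmetrization).** *Let $K$ be an ultrametric field, let $d\ge1$, and put $\Delta=10^4d$. Let $I=[s,s+w]$ be $\Delta$-short with $w\ge\Delta$. Let $E\subseteq\{0,1\}^n$ contain at most a fraction $\varepsilon_n$ of each layer in $I$. Let $P_0,P_1$ be polynomials over $K$ of degree at most $d$, and put $P_2=1$.*

*Then there are a function $\mu\colon\{0,1\}^n\to[0,\infty)$ vanishing on $E$, and finite sets $\Gamma_0,\Gamma_1,\Gamma_2\subset K[X]$ of polynomials of degree at most $\Delta$, such that $\Gamma_2$ contains a nonzero polynomial and*
$$\max_{|x|=k}\mu(x)\,\|P_b(x)\|=\max_{G\in\Gamma_b}\|G(k)\|\qquad(k\in I,\ b=0,1,2).$$

*Proof.* We build a space $V$ of polynomials whose maxima on layers have the required form. We show that $V$ is large enough to contain a nonzero $W$ that vanishes on the errors and satisfies $WP_0,WP_1\in V$. Removing errors by a multiplier is an idea of Aspnes, Beigel, Furst and Rudich [4]. Here the multiplier also does the symmetrizing.

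*Step 1: a smaller cube.* Let $D\ge1$ be least with $2^{D-1}D\Delta\ge w$. Put
$$\gamma=\frac1{100d},\qquad\rho=D\Delta,\qquad m=\frac{8\rho}\gamma,\qquad N=2mD .$$
Then $\gamma\rho=100D$ and $\gamma^2N=1600D^2$. The minimality of $D$ and the assumption $w\ge\Delta$ give $2^D\rho\le8w$. In particular $D\le\log n$, and
$$R:=m(2^D-1)\le6400\,dw\le\min\{s,n-s\}.$$

Divide $y\in\{0,1\}^N$ into blocks $0,\dots,D-1$ of length $2m$. Let $m+u_l$ be the weight of block $l$, and put $\ell=\sum_l2^lu_l$. Form $x(y)\in\{0,1\}^n$ by repeating each bit of block $l$ exactly $2^l$ times, appending $s-R$ ones and $n-s-R$ zeros, and permuting the positions. This map is injective, and $|x(y)|=s+\ell$.

Under a random permutation, $x(y)$ is uniform on its layer. So we can fix the permutation such that
$$E'=\{y: 0\le\ell\le w,\ x(y)\in E\}$$
has at most $\varepsilon2^N$ elements, where $\varepsilon=e^{-1700D^2}$. From now on we regard $P_0,P_1$ as polynomials of degree at most $d$ in $y$.

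*Step 2: an orthonormal system.* Let $S$ range over the unions of one ballot set of size at most $m-2\rho$ from each block. Let $\beta$ range over the vectors in $\mathbb N^{D-1}$ with sum $|\beta|\le\rho$, and write $\binom u\beta=\prod_{l=1}^{D-1}\binom{u_l}{\beta_l}$. We claim that, for $0\le k\le w$, the functions $y^S\binom u\beta$ are orthonormal on
$$Y_k=\{y:\ \ell=k\text{ and }|u_l|\le2\rho\text{ for all }l\}.$$

For each fixed admissible vector $u$, the $y^S$ are orthonormal on the corresponding product of layers, by Lemma 6. It remains to show that the $\binom u\beta$ are orthonormal on the set of admissible $u$.

Let $g$ be a polynomial of total degree at most $\rho$ in $D-1$ variables. By Newton's formula, its coefficients in the binomial basis are integer combinations of its values on the simplex $\Sigma=\{c\in\mathbb N^{D-1}:|c|\le\rho\}$. Its values on $\mathbb Z^{D-1}$ are integer combinations of these coefficients. Hence the largest norm of a coefficient, the maximum of $\|g\|$ on $\Sigma$, and the maximum of $\|g\|$ on $\mathbb Z^{D-1}$ are all equal.

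Let $u^*_0,\dots,u^*_{D-2}$ be the lowest binary digits of $k$, and put $u^*_{D-1}=\lfloor k/2^{D-1}\rfloor\le\rho$. With unit vectors $e_l$, put
$$u(c)=u^*+\sum_{l=1}^{D-1}c_l\,(e_l-2e_{l-1}).$$
The vector $u(c)$ is admissible for every $c\in\Sigma$. The map $c\mapsto(u_1,\dots,u_{D-1})$ is a unitriangular affine bijection of $\mathbb Z^{D-1}$. Applying the previous paragraph in both coordinate systems proves the claim.

Call $y^S\binom u\beta\ell^a$ with $0\le a\le\Delta$ a *generator* of *order* $|S|+|\beta|+a$. Its degree is at most its order. The generators are linearly independent, by the claim and because $\ell$ takes the $w+1>\Delta$ values $0,\dots,w$. Let $V_j$ be the span of the generators of order at most $j$.

*Step 3: counting dimensions.* Let $N_j=\sum_{i\le j}\binom Ni$ and $\delta_j=3\dim V_j-2N_{j+d}$. We claim that $\delta_j>\varepsilon2^N$ for some $j$.

Put $\theta=1-\gamma$ and $\pi=\theta/(1+\theta)$, so that $\gamma/4\le\frac12-\pi\le\gamma/2$. For a sequence $(a_j)$ write
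$$\langle a_j\rangle=\gamma\,(1+\theta)^{-N}\sum_{j\ge0}\theta^ja_j .$$
Then $\langle N_j\rangle=1$ and $\langle N_{j+d}\rangle\le\theta^{-d}\le1/0.99$. Also, $\langle\dim V_j\rangle$ is $(1+\theta)^{-N}$ times the sum of $\theta^{\text{order}}$ over all generators.

In this sum the ballot sets of one block contribute the factor
$$\sum_{i\le m-2\rho}\Big(\tbinom{2m}i-\tbinom{2m}{i-1}\Big)\theta^i\ \ge\ \gamma\,(1+\theta)^{2m}\Pr[\operatorname{Bin}(2m,\pi)\le m-2\rho].$$
The binomial variable has mean at most $m-4\rho$ and variance at most $m/2$. By Chebyshev's inequality, the probability is at least $1-m/(8\rho^2)=1-1/(100D)$.

The $D$ factors $\gamma$ turn the sum over $a$ and $\beta$ into
$$\Pr[Z_0\le\Delta]\cdot\Pr[Z_1+\dots+Z_{D-1}\le\rho],$$
where the $Z_l$ are independent and $\Pr[Z_l=i]=\gamma\theta^i$. Each $Z_l$ has mean below $1/\gamma$, so both probabilities are at least $0.99$ by Markov's inequality. Thus $\langle\dim V_j\rangle\ge0.99^3$ and $\langle\delta_j\rangle>0.88$.

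Suppose that $\delta_j\le\varepsilon2^N$ for all $j$, and put $j_0=N\pi-\sqrt N$. Since $\delta_j\le N_j$, the terms with $j<j_0$ contribute at most $\Pr[\operatorname{Bin}(N,\pi)<j_0]\le1/4$ to $\langle\delta_j\rangle$. Using $1+\theta\ge2\sqrt\theta$ and $\theta\ge e^{-2\gamma}$, the other terms contribute at most
$$\varepsilon\,2^N(1+\theta)^{-N}\theta^{j_0}\le\varepsilon\,\theta^{\,j_0-N/2}\le\varepsilon\,e^{\gamma^2N+2\gamma\sqrt N}=\varepsilon\,e^{1600D^2+80D}\le e^{-20}.$$
This contradicts $\langle\delta_j\rangle>0.88$ and proves the claim.

*Step 4: the multiplier.* Fix such a $j$ and put $V=V_j$. For $W\in V$, each of the requirements $WP_0\in V$ and $WP_1\in V$ imposes at most $N_{j+d}-\dim V$ linear conditions. Vanishing on $E'$ imposes at most $\varepsilon2^N$ more. By Step 3, some nonzero $W\in V$ satisfies all of them. Write
$$WP_b=\sum_{S,\beta}y^S\binom u\beta\,G_{b,S,\beta}(s+\ell),\qquad\deg G_{b,S,\beta}\le\Delta,$$
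and let $\Gamma_b$ consist of the polynomials $G_{b,S,\beta}$. Since $W\ne0$, the set $\Gamma_2$ has a nonzero member. Put $\mu(x(y))=\|W(y)\|$ for $y\in Y_0\cup\dots\cup Y_w$, and put $\mu=0$ elsewhere. The required identity is the orthonormality from Step 2. ∎

**Theorem 3.** *Let $A,B$ be $p$-interlaced sets of size $r\ge1$ in an $r$-short interval. Let $P_0,P_1$ have degree at most $d$ over an ultrametric field extending $\mathbb Q_p$ and its norm. Suppose that $\|P_0\|>\|P_1\|$ on all but a fraction $\varepsilon_n$ of each layer in $A$, and $\|P_1\|>\|P_0\|$ on all but a fraction $\varepsilon_n$ of each layer in $B$. Then $d\ge r/10^4$.*

*Proof.* Clearly $d\ge1$. Suppose that $r>\Delta=10^4d$. The interval is then $\Delta$-short and has length at least $2r-1\ge\Delta$. Apply Theorem 2 with $E$ the set of exceptional points, and put $g_b(k)=\max_{G\in\Gamma_b}\|G(k)\|$.

Let $a\in A$. If $g_2(a)=0$, then $g_0(a)=g_1(a)=0$. If $g_2(a)>0$, then $g_0(a)>g_1(a)$, since $\mu$ vanishes on $E$. The second case occurs for some $a$, because $r>\Delta$. Therefore
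$$\max_Ag_0/\omega>\max_Ag_1/\omega,\qquad\text{and likewise}\qquad\max_Bg_1/\omega>\max_Bg_0/\omega .$$
But Lemma 4 gives $\max_Ag_b/\omega=\max_Bg_b/\omega$ for $b=0,1$. This is a contradiction. ∎

**Comment.** Take an integer polynomial $P_0$ and the constant $P_1=p^{e-1/2}$. Theorem 3 then shows that a test of the form $P_0(x)\equiv0\pmod{p^e}$ needs degree $r/10^4$ to separate $A$ from $B$ with error $\varepsilon_n$ on each layer. This holds however large $p$ and $e$ are.

**Theorem 4.** *For every prime $p$ and every counting problem $F$, we have $\operatorname{alt}_p(F)=O(U_p(F)\log^2n)$, with an absolute constant.*

*Proof.* Let $A,B$ witness $r=\operatorname{alt}_p(F)\ge1$. By repetition, $d=O(U_p(F)\log^2n)$ queries achieve error $\varepsilon_n/(n+1)$. Count "abort" as the result 0. By Lemma 2 and averaging, some sharp rule $(Q_v,\lambda_v)$ of degree $d$ errs on at most a fraction $\varepsilon_n$ of each layer in $A\cup B$.

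Adjoin to $\mathbb Q_p$ one indeterminate $z_v$ for each $v$. The Gauss norm $\|\sum c_\alpha z^\alpha\|=\max\|c_\alpha\|_p\lambda^\alpha$ is multiplicative, and makes the field of rational functions in the $z_v$ an ultrametric field. Let $P_b$ be the sum of $z_vQ_v$ over all $v$ with result $b$. Then $\|P_b(x)\|$ is the maximum of $\lambda_v\|Q_v(x)\|_p$ over these $v$. So the rule outputs $b$ exactly when $\|P_b(x)\|>\|P_{1-b}(x)\|$. Theorem 3 gives $r\le10^4d$. ∎

Theorems 1 and 4 reduce the query complexity of a counting problem to arithmetic. The next corollary shows that the models belonging to different primes are incomparable. The notation $\tilde\Theta$ hides powers of $\log n$.

**Corollary 1.** *Let $2\le m\le n$.*

1. *Deciding whether $m$ divides $|x|$ takes at most 4 queries if $m$ is a power of $p$, and $\tilde\Theta(\sqrt{n/m})$ queries otherwise.*
2. *Distinguishing $|x|\equiv0$ from $|x|\equiv1\pmod m$ takes at most 4 queries if $p$ divides $m$, and $\tilde\Theta(\sqrt{n/m})$ queries otherwise.*

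*Proof.* The two leaves $|x|^4$ and $p^{4a-2}$ test divisibility by $p^a$, with a norm ratio of at least 4. This proves both constant upper bounds.

In the remaining cases write $m=p^am'$ with $p\nmid m'$ and $m'>1$. In Assertion 2 we have $a=0$. Take $r$ consecutive multiples of $m$, starting with the largest one not exceeding $n/2$, together with their translates by $p^a$.

A class modulo $p^e$ with $e\le a$ contains both sets or meets neither. For $e>a$, it either meets neither or contains $\lfloor r/p^{e-a}\rfloor$ or $\lceil r/p^{e-a}\rceil$ points of each. So the sets are $p$-interlaced, and they lie in an $r$-short interval if $4r^2m\le n$. Conversely, $r$ multiples of $m$ fit into an $r$-short interval only if $r(r-1)m\le n$. Now apply Theorems 1 and 4. ∎

By Assertion 2, every finite nonempty set of primes is exactly the set of primes for which some *partial* problem is easy. For total problems the situation is different: two primes already control all the others. For the exact degree of symmetric functions modulo two primes, results of this kind are discussed and sharpened by Sun et al. [23].

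**Theorem 5 (Local–global principle).** *Let $F$ be a total counting problem, and let $p_1\ne p_2$ be primes. For every prime $p$,*
$$U_p(F)=O\big(U_{p_1}(F)\,U_{p_2}(F)\log^7n\big),$$
*with an absolute constant.*

*Proof.* We may assume that $F$ is not constant. Put $r=\operatorname{alt}_p(F)$ and $r_i=\operatorname{alt}_{p_i}(F)$. By Theorems 1 and 4, it suffices to show that $r\le6r_1r_2$ whenever $r>\max\{r_1,r_2\}$.

Take an $r$-short interval on which $F$ has at least $r$ zeros and at least $r$ ones. Let it have $L$ elements, and let $k$ be uniform on it. Then $\operatorname{Var}F(k)\ge r/(2L)$.

A residue class modulo $M$ has probability within $1/L$ of $1/M$. By the Chinese remainder theorem, the indicators of a $p_1$-class and a $p_2$-class therefore have covariance at most $3/L$ in absolute value. Expand the two arguments of $\operatorname{Cov}(F(k),F(k))$ by Lemma 3, one for $p_1$ and one for $p_2$. This gives $\operatorname{Var}F(k)\le3r_1r_2/L$, as required. ∎

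We now return to learning, where the prime turns out not to matter. For a finite class $\mathcal V$ of recursive functions, let $h_d(\mathcal V)$ be the dimension of the space of functions on $\mathcal V$ given by polynomials of degree at most $d$. It is the same over every field of characteristic 0. The next lemma yields an ultrametric version of the dimension bound of Farhi et al. [9] for quantum algorithms.

**Lemma 7.** *Fix a sharp rule and a set $\mathcal X$ of inputs. For $f\in\mathcal X$, let $\chi_f$ be an integer-valued function with $\chi_f(f)=1$ that vanishes at every other $g\in\mathcal X$ with $v(g)=v(f)$. Then the functions $Q_{v(f)}\chi_f$ are linearly independent on $\mathcal X$.*

*Proof.* In a nontrivial combination $\sum_fc_fQ_{v(f)}\chi_f$, choose $g$ maximizing $\|c_g\|_p/\lambda_{v(g)}$, and evaluate at $g$. The terms with $f\ne g$ and $v(f)=v(g)$ vanish. A term with $v(f)\ne v(g)$ has norm at most
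$$\frac{\|c_f\|_p}{\lambda_{v(f)}}\cdot\lambda_{v(f)}\|Q_{v(f)}(g)\|_p<\|c_g\,Q_{v(g)}(g)\|_p .$$
So one term has strictly largest norm, and the sum is nonzero. ∎

**Theorem 6.** *Let $\mathcal U$ be a finite nonempty class of recursive functions. For every prime $p$, the supremum of the worst-case probabilities with which $p$-ultrametric QIMs learn $\mathcal U$ with $d$ queries is*
$$\min_{\emptyset\ne\mathcal V\subseteq\mathcal U}\frac{h_d(\mathcal V)}{|\mathcal V|}.$$
*Error-free learning is possible if and only if $h_d(\mathcal U)=|\mathcal U|$.*

*Proof.* Distinct functions learned by a sharp rule have distinct indices $v(f)$. By Lemma 7 with $\chi_f=1$, the rule learns at most $h_d(\mathcal V)$ members of $\mathcal V$. Lemma 2 now gives the upper bound.

Let $\kappa$ be the stated minimum. The function $h_d$ is the rank function of a matroid on $\mathcal U$. Edmonds' theorem [8] says that a nonnegative vector whose sum over each set is at most the rank of that set is a convex combination of indicators of independent sets. So there is a random independent set that contains each $f$ with probability $\kappa$. On an independent set, the indicator of each member has degree at most $d$. Use these polynomials as leaves, labeled with the corresponding programs.

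If $h_d(\mathcal U)=|\mathcal U|$, this QIM is error-free. Conversely, an error-free QIM has for each $f$ a leaf polynomial that is nonzero only at $f$. ∎

In particular, a class of $0$–$1$-valued functions of Vapnik–Chervonenkis dimension $d$ can be learned without error with $d$ queries. Indeed, any $d+1$ arguments miss some pattern of values, and the vanishing indicator of that pattern reduces their monomial to lower degree (cf. [10]).

Finally, we allow the hypothesis to be wrong at some arguments.

**Theorem 7.** *Let the target be an arbitrary $x\in\{0,1\}^n$, and call an output $z\in\{0,1\}^n$ successful if it differs from $x$ in at most $a$ positions. For every prime $p$, the supremum of the worst-case success probabilities with $d$ queries is*
$$2^{-n}\sum_{i\le a+d}\binom ni .$$

*Proof.* Let $\mathcal X$ be the set of targets on which a sharp rule succeeds. For $x\in\mathcal X$ with output $z$, expand the indicator of $x$ in the variables $[x_i\ne z_i]$. Delete all monomials of degree above $a$, and call the result $\chi_x$. The deleted monomials vanish on the ball of radius $a$ around $z$, so Lemma 7 applies. It gives $|\mathcal X|$ independent polynomials of degree at most $a+d$. Together with Lemma 2, this proves the upper bound.

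Conversely, choose $z$ uniformly at random. For each set $S$ of at most $d$ positions, use a leaf with polynomial $p^{-M|S|}\prod_{i\in S}[x_i\ne z_i]$, whose result is $z$ with the positions in $S$ flipped. As $M$ grows, the probability tends to 1 that this corrects $d$ mistakes of $z$, or all of them if there are fewer. ∎

**Corollary 2.** *Let $n$ be odd. One quantum query suffices to find, with probability above $3/4$, a hypothesis that agrees with the target in a majority of positions. For every prime $p$, reaching probability $2/3$ takes at least $\sqrt n/6$ ultrametric queries.*

*Proof.* By Theorem 7, the ultrametric success probability is at most $1/2+d/\sqrt n$.

For the quantum algorithm we follow van Dam [7]. One query prepares
$$2^{-1/2}\Big(|0^n\rangle+n^{-1/2}\sum_i(-1)^{x_i}|e_i\rangle\Big).$$
After a Hadamard transform, $z$ is observed with probability $2^{-n}(1+g)^2/2$, where $g=n^{-1/2}\sum_i(-1)^{x_i+z_i}$. The success probability is therefore $(1+\mathbb E|g|)/2$, with $z$ uniform. Since $\mathbb Eg^2=1$ and $\mathbb Eg^4\le3$, Hölder's inequality gives $\mathbb E|g|\ge1/\sqrt3>1/2$. ∎

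An algorithm for majority solves this task by outputting all zeros or all ones. So the corollary extends Smolensky's bound for majority [20] to ultrametric algorithms, with no logarithmic loss. In the other direction, deciding whether a fixed prime $p$ divides $|x|$ takes $\Omega(n)$ quantum queries [5]. Hence the quantum model is incomparable with every $p$-ultrametric model.

## 4. Conclusions

The absolute values in Ostrowski's theorem lead to pairwise incomparable query models. For counting problems, the power of the $p$-adic model is described by one arithmetic quantity, the $p$-alternation. For total counting problems, a polylogarithmic algorithm exists for no prime, for exactly one prime, or for all primes. For identifying the members of a finite class, all primes are equally good.

Some questions remain. Theorems 1 and 4 leave a polylogarithmic gap, and for coin-free algorithms the gap is quadratic. Our classification and Theorem 5 cover symmetric problems only. We do not know whether the local–global principle holds for all total Boolean functions. That would be a bounded-error counterpart of the conjecture in [23] that the degrees of a Boolean function modulo two primes polynomially bound its real degree.
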